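# On the spectrum of the Tanimoto kernel on real valued functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tanimoto kernel can compare arbitrary real valued functions. This paper determines how many features and how many examples the kernel needs when the data are infinite dimensional. For functions of smoothness $s$ in $d$ variables, with $L_1$ norm bounded away from zero, its eigenvalues are
$$\lambda_n=n^{-\beta}\exp\big(\Theta((\log n)^{\gamma})\big),\qquad \beta=1+\frac{\min(s,1)}{\min(s,1)+d},\qquad \gamma=\frac{d\beta}{d\beta+s}.$$
This law holds for the worst distribution on a Hölder ball. It also holds for each Gaussian field of order $s\neq1$, including Brownian motion, fractional Brownian motion and Matérn fields. It gives the optimal size of explicit features and the minimax rate of regression. The rate is polynomial, although the kernel is universal. Finally, if a centered Gaussian field is allowed to approach the zero function, the exponent of the decay drops strictly below $\beta$ but stays above $1$.

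## 1 Introduction

The Jaccard index and its weighted form, the MinMax kernel, are standard similarity measures in information retrieval and chemoinformatics [2, 3]. A version for signed vectors appears in [4]. Szedmak and Bach [1] defined the kernel for arbitrary real valued functions, expressed it through $L_1$ norms, and expanded it into an infinite dimensional feature. Thus a kernel without hyperparameters is available for curves, spectra and images.

Little is known about its efficiency on such data. With $N$ random features obtained by hashing, each kernel value is approximated with error of order $N^{-1/2}$ [2, 5]. Covering a Hölder ball by $N$ small sets gives a uniform error that is only a negative power of $\log N$. To our knowledge, no polynomial improvement of the trivial eigenvalue bound $\lambda_n\le1/n$ was known for this kernel on such a ball. In functional regression, smoothness of the target alone typically gives rates slower than every power of the sample size [6]. Polynomial rates are known for linear and additive models, under assumptions on the eigenvalues [7, 8].

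Here we find the eigenvalues of the Tanimoto kernel on functional data, up to constants in the second term of their logarithm. The leading exponent depends on the domain and the roughness of the functions, and it persists when the data have infinitely many degrees of freedom. All interactions between different parts of a function together contribute a factor that lies between the powers of $\log n$ and the powers of $n$.

The upper bound recenters the geometric series of [1] at an arbitrary function. It then sums multinomial terms, in the spirit of Cohen, DeVore and Schwab [9]. The closest general result is the theorem of Cohen and DeVore [10] on widths under holomorphic maps. That theorem loses a full power of $N$, which is more than is available here. The lower bound uses the classical link between tensor products and the divisor problem, see [11], with a number of factors that grows with $n$. The universality statement is a variant of known results for Gaussian kernels on Hilbert spaces [12].

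### 1.1 Notations

The domain is $\mathcal D=[0,1]^d$ with the Lebesgue measure. We write $K\preceq K'$ if $K'-K$ is a positive semidefinite kernel. By Schur's theorem, this order is preserved under multiplication by such a kernel. For $s>0$ put
$$\bar s=\min(s,1),\qquad \alpha=\frac{\bar s}{\bar s+d},\qquad \beta=1+\alpha,\qquad\gamma=\frac{d\beta}{d\beta+s},\qquad \sigma=s+\frac d2 .$$
Positive constants $c,C$ may depend on the data model and may change from line to line. The relation $a_n\asymp b_n$ means $cb_n\le a_n\le Cb_n$ for all large $n$.

At level $J\ge0$ the domain consists of $m=m_J=2^{Jd}$ dyadic cubes. We put $\delta=\delta_J=2^{-Js}$. The operator $\mathsf A_J$ averages a function over each of these cubes, and
$$\|g\|_{(J)}=\|g\|_2+\sup_{i\ge0}2^{i\bar s}\|g-\mathsf A_{J+i}\,g\|_1 .$$

## 2 Kernels on functions

For $f\in L_1$ let $\Phi_f(x,y)$ equal $1$ if $0<y<f(x)$, equal $-1$ if $f(x)<y<0$, and vanish otherwise. In $L_2(\mathcal D\times\mathbb R)$ we have $\|\Phi_f-\Phi_g\|^2=\|f-g\|_1$. Following [1], the intersection, the union and the Tanimoto kernel are
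$$I(f,g)=\langle\Phi_f,\Phi_g\rangle=\tfrac12(\|f\|_1+\|g\|_1-\|f-g\|_1),$$
$$U(f,g)=\|f\|_1+\|g\|_1-I(f,g),\qquad T=I/U .$$
The reproducing kernel Hilbert space of $T$ on $L_1\setminus\{0\}$ is denoted by $\mathcal H$.

Let $K$ be a kernel with feature map $\phi$. We use two measures of the error of $N$ features.

- **Uniform error** on a set $\mathcal F$:
$$e_N(K,\mathcal F)=\inf_{\dim V\le N}\ \sup_{f\in\mathcal F}\operatorname{dist}^2(\phi_f,V).$$
Projecting $\phi$ onto $V$ changes every kernel value by at most this supremum.

- **Mean error** under a finite measure $P$:
$$E_N(K,P)=\inf_{\dim V\le N}\int\operatorname{dist}^2(\phi_f,V)\,dP(f)=\sum_{n>N}\lambda_n(K,P).$$
Here $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of $\int\phi_f\otimes\phi_f\,dP$. The nonzero ones are those of the integral operator of $K$.

If $K\preceq K'$, then the features of $K$ are the image of those of $K'$ under a contraction. Hence $e_N$, $E_N$ and $\lambda_n$ are monotone in $K$. Multiplying $K$ by $w(f)w(g)$, where $|w|\ge c$, leaves each of them at least $c^2$ times as large. The quantities $E_N$ and $\lambda_n$ are monotone and homogeneous in $P$, and $E_N$ is concave in $P$. For a probability measure on $\mathcal F$,
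$$N\lambda_{2N}\le E_N\le e_N. \tag{1}$$

We consider two data models.

- **Hölder class.** For $s>0$ and $0<r<1$, let
$$\mathcal F_{s,r}=\{f:\|f\|_{C^s}\le1,\ \|f\|_1\ge r\}.$$
The $C^s$ norm is the largest of the supremum norms of the derivatives up to order $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder constants of those of order $k$.

- **Gaussian field of order $s$.** This is a sum $X$ of a fixed mean in $L_1$ and a centered Gaussian element of $L_2$. Its Cameron–Martin space $\mathbb H$ embeds continuously into $H^\sigma(\mathcal D)$, and $\|h\|_{\mathbb H}\le C\|h\|_{H^\sigma(\mathbb R^d)}$ for all $h\in C_c^\infty((0,1)^d)$.

Brownian motion has order $1/2$. Fractional Brownian motion with Hurst index $s$ and the Matérn field with smoothness $s$ have order $s$.

## 3 Main results

We state the results here. The proofs occupy Sections 4–8.

### 3.1 Arbitrary classes of functions

The kernel $I$ is additive over the domain, while $T$ contains interactions of every order. Nevertheless they have the same polynomial rate of approximation.

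**Theorem 1.** *Let $\mathcal F\subset L_1$ satisfy $0<\inf_{\mathcal F}\|f\|_1\le\sup_{\mathcal F}\|f\|_1<\infty$. Then $e_N(I,\mathcal F)\le Ce_N(T,\mathcal F)$. Conversely, if $e_N(I,\mathcal F)=O(N^{-a})$, then $e_N(T,\mathcal F)=O(N^{-b})$ for all $0<b<a$.*

### 3.2 Hölder functions and Gaussian fields

The central result identifies the rate and the size of the loss in Theorem 1.

**Theorem 2.**

*(a) For every $s>0$,*
$$\log\big(N^{\alpha}e_N(T,\mathcal F_{s,r})\big)\asymp(\log N)^\gamma .$$
*The upper bound in*
$$\log\big(n^{\beta}\lambda_n(T,P)\big)\asymp(\log n)^\gamma \tag{2}$$
*holds uniformly over the probability measures $P$ on $\mathcal F_{s,r}$, and some such measure satisfies both bounds.*

*(b) Let $X$ be a Gaussian field of order $s\ne1$, and let $r>0$. Then (2) holds for the law $P$ of $X$ conditioned on $\|X\|_1\ge r$.*

The following table gives some examples. The last column anticipates Theorem 3.

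| Data | $\beta$ | $\gamma$ | Minimax risk |
|---|---|---|---|
| Brownian paths | $4/3$ | $8/11$ | $n^{-4/7+o(1)}$ |
| Lipschitz curves | $3/2$ | $3/5$ | $n^{-3/5+o(1)}$ |
| Matérn curves, $s=3/2$ | $3/2$ | $1/2$ | $n^{-3/5+o(1)}$ |
| Lipschitz images, $d=2$ | $4/3$ | $8/11$ | $n^{-4/7+o(1)}$ |

Smoothness beyond $s=1$ changes only the second term. Under (2), the best approximation of rank $N$ has root mean square error $(\sum_{n>N}\lambda_n^2)^{1/2}=N^{-1/2-\alpha+o(1)}$, which improves on hashing by a power of $N$.

### 3.3 Learning

Suppose that we observe $n$ independent pairs $(X_i,F(X_i)+\epsilon_i)$, where $X_i\sim P$ and the noise is independent and standard normal. Let $\mathcal P$ consist either of all probability measures on $\mathcal F_{s,r}$ or of the single law in Theorem 2(b). Put
$$R_n=\inf_{\hat F}\ \sup_{P\in\mathcal P}\ \sup_{\|F\|_{\mathcal H}\le1}\mathbb E\|\hat F-F\|^2_{L_2(P)} .$$

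**Theorem 3.** *The space $\mathcal H$ is dense in $L_2(P)$ for every Borel probability measure $P$ on $L_1\setminus\{0\}$. In both data models,*
$$\log\big(n^{\beta/(\beta+1)}R_n\big)\asymp(\log n)^\gamma,$$
*and kernel ridge regression attains the upper bound.*

### 3.4 Functions close to zero

The kernel is invariant under a common rescaling of its arguments, so it magnifies small functions. As a result, the restriction $\|f\|_1\ge r$ cannot be removed.

**Theorem 4.** *Let $P$ be the unconditioned law of a centered Gaussian field of order $s\neq1$. There is $\eta>0$ such that, for all large $n$,*
$$n^{-\beta+\eta}\le\lambda_n(T,P)\le n^{-1-\eta}.$$

Thus removing an arbitrarily small ball around zero from the Wiener measure changes the polynomial decay of the spectrum. We do not determine the exact exponent in Theorem 4.

## 4 Background

Fix $f_0\ne0$ and put
$$\rho=\|f_0\|_1,\qquad v_f=U(f,f_0),\qquad I_0(f,g)=I(f-f_0,g-f_0).$$
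Both $\Phi_{f-f_0}$ and $\Phi_f-\Phi_{f_0}$ are feature maps of $I_0$. The definitions and the triangle inequality give
$$U(f,g)=v_f+v_g-\rho-I_0(f,g),\qquad \max(\rho,\|f\|_1)\le v_f\le\rho+\|f-f_0\|_1. \tag{3}$$

**Proposition 5.** *Let $\phi$ be a feature map of $I_0$, and let $z_f=(v_f-\rho,\sqrt\rho\,\phi_f)/v_f$. On $L_1\setminus\{0\}$, for every $u\ge0$,*
$$T(f,f_0)T(g,f_0)\,e^{-uU(f,g)}\ \preceq\ T(f,g)\ \preceq\ \frac{\rho^2+\|f\|_1\|g\|_1}{v_fv_g}\sum_{k\ge0}\langle z_f,z_g\rangle^k. \tag{4}$$

*Proof.* The kernel $e^{-tU}=e^{-t\|f\|_1}e^{-t\|g\|_1}e^{tI}$ is positive semidefinite for $t\ge0$. Hence so are $T=I\int_0^\infty e^{-tU}dt$ and $T-Te^{-uU}=I\int_0^ue^{-tU}dt$. Projecting onto the unit feature vector of $f_0$ gives $T\succeq T(f,f_0)T(g,f_0)$. This proves the left inequality.

By (3), $\rho U(f,g)=v_fv_g(1-\langle z_f,z_g\rangle)$. Thus $\|z_f\|<1$, and
$$\frac1U=\frac{\rho}{v_fv_g}\sum_{k\ge0}\langle z_f,z_g\rangle^k$$
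is positive semidefinite. Since $T+1=(\|f\|_1+\|g\|_1)/U$, the right side of (4) exceeds $T$ by
$$1+\frac{(\|f\|_1-\rho)(\|g\|_1-\rho)}{\rho\,U(f,g)}\succeq0 .\qquad\square$$

For $0<q<1$ define the *cost* of $K$ on $\mathcal F$ by
$$\nu_q(K,\mathcal F)=\inf\sum_jN_j^{1-q}b_j^{\,q}.$$
The infimum runs over all dominations $K\preceq\sum_jK_j$ on $\mathcal F$ in which $K_j\succeq0$ has rank at most $N_j$ and diagonal at most $b_j$. The cost is monotone and countably subadditive in $K$.

**Proposition 6.** *Let $\mathcal F$ be a countable disjoint union of sets $\mathcal F_\iota$ with costs $\nu_\iota=\nu_q(K,\mathcal F_\iota)$. For $N\ge1$,*
$$e_N(K,\mathcal F)\le\Big(\sum_\iota\nu_\iota\Big)^{1/q}N^{1-1/q}.$$
*If the sets are measurable and $P$ is concentrated on $\mathcal F$, then*
$$E_N(K,P)\le\Big(\sum_\iota\nu_\iota P(\mathcal F_\iota)^q\Big)^{1/q}N^{1-1/q}.$$

*Proof.* Take a domination whose sum is $\nu$, and keep the terms with $b_j>\theta N_j$. Their ranks add up to at most $\nu\theta^{-q}$. The diagonals of the other terms add up to at most $\nu\theta^{1-q}$. This gives a subspace with these bounds on its dimension and on the squared distances.

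Add the subspaces of the different pieces. Use the threshold $\theta$ for the first claim and $\theta/P(\mathcal F_\iota)$ for the second, ignoring null pieces. Finally choose $\theta$ so that the bound on the total dimension equals $N$. $\square$

We also use two standard facts about a centered Gaussian element $X$ and a closed symmetric convex set $A$, see [13]. Anderson's inequality states that $\mathbb P(X\in A+h)\le\mathbb P(X\in A)$ for every $h$. The Cameron–Martin inequality states that $\mathbb P(X\in A+h)\ge e^{-\|h\|_{\mathbb H}^2/2}\,\mathbb P(X\in A)$ for $h\in\mathbb H$.

## 5 Finite dimensional features from the Tanimoto kernel

### 5.1 Counting symmetric tensors

**Proposition 7.** *Let $\mathcal F$ be a set of nonzero functions. Suppose that $I_0$ has on $\mathcal F$ a feature map with values in an orthogonal sum $\bigoplus_{i\ge0}W_i$. Assume that $\dim W_i\le mD_i$, where $m,D_i\ge1$, and that the $i$-th component always has squared norm at most $w_i$. Put $S=\sum_iD_i^{1-q}w_i^q$. Then*
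$$\nu_q(I_0^k,\mathcal F)\le e^{(1-q)(m+k)}S^k\qquad(k\ge0). \tag{5}$$
*If $S\le\rho^q/12$, then*
$$\nu_q(T,\mathcal F)\le4e^{(1-q)m}. \tag{6}$$

*Proof.* Expand the $k$-th power of the sum of the component kernels. Consider the term with exponents $(k_i)$ and coefficient $M=k!/\prod k_i!$. Its diagonal is at most $M\prod w_i^{k_i}$. Its features lie in a product of symmetric tensor powers, so its rank is at most
$$\prod_i\frac{(mD_i+k_i)^{k_i}}{k_i!}\le\frac{(m+k)^k}{k!}\,M\prod_iD_i^{k_i}\le e^{m+k}M\prod_iD_i^{k_i}.$$
The cost of this term is therefore at most $e^{(1-q)(m+k)}M\prod_i(D_i^{1-q}w_i^q)^{k_i}$. The multinomial theorem gives (5).

The vector $z_f$ has components of squared norm at most $w_i/\rho$, and one additional coordinate. By (3), the square of that coordinate is at most $\|f-f_0\|_1/\rho\le\sum_iw_i/\rho$. Thus the quantity corresponding to $S$ for the vectors $z_f$ is at most $2S/\rho^q\le1/6$.

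The two weights $\rho/v_f$ and $\|f\|_1/v_f$ in (4) are at most $1$. Applying the same count to $z_f$ gives
$$\nu_q(T,\mathcal F)\le2e^{(1-q)m}\sum_{k\ge0}(e/6)^k\le4e^{(1-q)m}.\qquad\square$$

Suitable spaces $W_i$ come from any sequence of approximating spaces $V_i$. Take $W_i$ to be the orthogonal complement of $V_0+\dots+V_{i-1}$ in $V_0+\dots+V_i$. Then $\dim W_i\le\dim V_i$, and for $i\ge1$ the $i$-th component of a vector is no longer than its distance from $V_{i-1}$.

*Proof of Theorem 1.* We have $T\succeq I\int_0^\infty e^{-t\|f\|_1}e^{-t\|g\|_1}dt$. Projection onto the function $e^{-t}$ gives
$$T(f,g)\succeq\frac{2I(f,g)}{(1+\|f\|_1)(1+\|g\|_1)},$$
which proves the first claim.

For the converse put $q=1/(1+b)$. Choose spaces $V_i$ of dimension at most $2^i$ with squared error at most $C2^{-ia}$. The set $\Phi(\mathcal F)$ is bounded and its widths tend to zero, so it is totally bounded. Split $\mathcal F$ into finitely many pieces of $L_1$ diameter at most $\tau$, and choose $f_0$ in each piece.

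Proposition 7 applies to $\Phi_f-\Phi_{f_0}$ with $m=1$, $D_i=2^i$ and $w_i=\min(\tau,C2^{-ia})$. Since $1-q-aq<0$, we have $S\to0$ as $\tau\to0$. For small $\tau$ every piece has finite cost, and Proposition 6 completes the proof. $\square$

### 5.2 Quantization and covering

From now on $q=1/\beta+\varepsilon<1$ with $\varepsilon>0$. Constants do not depend on $\varepsilon$ or $J$. Note that
$$q>1/2,\qquad \beta-\beta^2\varepsilon\le1/q\le\beta. \tag{7}$$

**Proposition 8.** *If $\|f-f_0\|_{(J)}\le\tau$ on $\mathcal F$, then the assumptions of Proposition 7 hold with $m=m_J$ and $S\le C\tau^q/\varepsilon$.*

*Proof.* Let $g=f-f_0$ and $M=\lceil2^{i\bar s}\rceil$. Round the values of $\mathsf A_{J+i}\,g$ toward zero on the grid
$$\{\tau j/(M-|j|):\ j\in\mathbb Z,\ |j|<M\}.$$
The map $y\mapsto y/(\tau+|y|)$ takes this grid to the points $j/M$. Hence a value $y$ moves by at most $\tau(1+|y|/\tau)^2/M$. Since $\|\mathsf A_{J+i}\,g\|_2\le\tau$, the rounded function $\tilde g$ satisfies $\|g-\tilde g\|_1\le5\tau2^{-i\bar s}$.

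Let $V_i$ be spanned by the indicators of the products of a cube of level $J+i$ and an interval between consecutive grid points. Then $\Phi_{\tilde g}\in V_i$. We may therefore take $D_i=4\cdot2^{i(d+\bar s)}$ and $w_i=10\tau2^{-i\bar s}$. As $1/\beta=(d+\bar s)/(d+2\bar s)$,
$$S\le C\tau^q\sum_{i\ge0}2^{-i(d+2\bar s)\varepsilon}\le C\tau^q/\varepsilon.\qquad\square$$

**Proposition 9.** *Consider the Hölder class or a Gaussian field $X$ of order $s\ne1$. There are constants $B,C$ with the following property. For each $J$ there are at most $e^{Bm}$ Borel sets of $\|\cdot\|_{(J)}$-diameter at most $C\delta$ whose union $G_J$ satisfies, respectively,*
$$\mathcal F_{s,r}\subset G_J\qquad\text{or}\qquad\mathbb P(X\notin G_J)\le\exp\big(-2^{d+2}(B+1)m\big).$$

*Proof.* The unit ball of $C^s$ can be covered by $\exp(B\delta^{-d/s})=e^{Bm}$ closed subsets of uniform diameter at most $\delta$ [14]. Let $g$ be the difference of two functions in one subset. Its $\bar s$-Hölder constant is at most $C\delta2^{J\bar s}$. For $s\le1$ this is immediate. For $s>1$ it follows from the interpolation inequality $\|\nabla g\|_\infty\le C\|g\|_\infty^{1-1/s}\|g\|_{C^s}^{1/s}$. Hence $\|g\|_{(J)}\le C\delta$.

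In the Gaussian case we may subtract the mean. Extend the functions of $\mathbb H$, boundedly and linearly, to $H^\sigma$ of a torus containing $\mathcal D$. Splitting into dyadic frequency bands gives $X=\sum_{j\ge0}X_j$ on $\mathcal D$. Here $X_j$ is a Gaussian trigonometric polynomial of degree at most $2^j$. It lies in a space of dimension at most $C2^{jd}$, and its covariance in $L_2$ has norm at most $C2^{-2j\sigma}$. Consequently, for all $u$ above a constant,
$$\mathbb P(\|X_j\|_2>u2^{-js})\le\exp(-cu^22^{jd}).$$
Take $u_j=M\max(1,2^{(J-j)d})$. For large $M$, the probability that $\|X_j\|_2>u_j2^{-js}$ for some $j$ is at most
$$\sum_j\exp(-cM^2m2^{|j-J|d})\le\exp(-cM^2m/2).$$

For each $j\le J$, cover the ball of radius $u_j2^{-js}$ in the $j$-th band by balls of radius $M\delta2^{j-J}$. The logarithm of the number of combinations is at most
$$C\sum_{j\le J}2^{jd}(1+J-j)\le Bm,$$
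where $B$ does not depend on $M$. Fix $M$ so large that the required probability bound holds.

The difference $g=\sum g_j$ of two functions in one combination satisfies $\|g_j\|_2\le C\delta2^{j-J}$ for $j\le J$, and $\|g_j\|_2\le C2^{-js}$ for $j>J$. The Poincaré and Bernstein inequalities give
$$\|g_j-\mathsf A_lg_j\|_1\le C\min(1,2^{j-l})\|g_j\|_2 .$$
Summing over $j$ and using $s\ne1$, we obtain $\|g\|_{(J)}\le C\delta$. Enlarging each set to a closed ball makes it Borel. $\square$

### 5.3 The upper bounds in Theorem 2

There is a constant $c_0$, independent of $r$, such that the following holds whenever
$$\delta_J\le c_0\,r\,\varepsilon^\beta. \tag{8}$$
Intersect one of the sets of Proposition 9 with $\{\|f\|_1\ge r\}$, and take $f_0$ in the intersection. Since $q\ge1/\beta$, Proposition 8 gives $S\le\rho^q/12$. By (6), the intersection has cost at most $4e^{(1-q)m_J}$. For the Hölder class the sum of all costs is thus at most $e^{Cm_J}$.

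In the Gaussian case let $\mathcal E\subset\{\|f\|_1\ge r\}$ be a Borel set. Assign each $f\in\mathcal E$ to the first level $J'\ge J$ with $f\in G_{J'}$, and then to one set of that level. Up to a null set, this partitions $\mathcal E$ into pieces $\mathcal F_\iota$.

Suppose that the pieces of level $J'$ have total probability $\pi$. By Hölder's inequality they contribute at most $4e^{(1-q)(B+1)m_{J'}}\pi^q$ to the sum in Proposition 6. For $J'>J$ we have $\pi\le\mathbb P(X\notin G_{J'-1})\le e^{-4(B+1)m_{J'}}$, so the contribution is at most $4e^{-m_{J'}}$. Therefore
$$\sum_\iota\nu_q(T,\mathcal F_\iota)\,\mathbb P(X\in\mathcal F_\iota)^q\le4e^{(1-q)(B+1)m_J}\,\mathbb P(X\in\mathcal E)^q+4e^{-m_J}. \tag{9}$$

Take the least $J$ satisfying (8), so that $m_J\le C\varepsilon^{-d\beta/s}$. By Proposition 6 and (7), both $e_N$ in case (a) and $E_N$ in case (b) are at most
$$N^{-\alpha}\exp\big(C\varepsilon^{-d\beta/s}+\beta^2\varepsilon\log N\big). \tag{10}$$
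Choose $\varepsilon=(\log N)^{\gamma-1}$. Both terms in the exponent are then $O((\log N)^\gamma)$. Together with (1), this proves all upper bounds.

On the Hölder class the same bound is attained by the span of $N$ functions $T(\cdot,f_k)$, where each $f_k$ is chosen greedily to have the largest current error. Indeed, the greedy algorithm in a Hilbert space preserves any width bound $MN^{-a}$ up to a factor that stays bounded for bounded $a$ [15]. This applies to (10) for each $\varepsilon$.

## 6 Lower bounds via products of local kernels

We perturb a function independently on each of the $m$ cubes of level $J$. The Tanimoto kernel then dominates a product of $m$ intersection kernels.

### 6.1 One cube

Fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\psi=1$ on $\mathcal D_0=[1/3,2/3]^d$. The *atoms* $\psi_\iota$ are $\psi$ itself and the following functions.

- For $s\ge1$, the functions $x_j\psi(x)$, $1\le j\le d$.
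- For $s<1$, the functions $2^{-ls}\psi(2^lx-k)$, where $l\ge1$, $k\in\frac13\mathbb Z^d$ and $2^{-l}(k+\mathcal D)\subset\mathcal D$.

For distinct $x,x'\in\mathcal D_0$, some atom other than $\psi$ satisfies
$$|\psi_\iota(x)-\psi_\iota(x')|\ge c|x-x'|^{\bar s}. \tag{11}$$
For $s\ge1$ this is clear. For $s<1$ choose $2^{-l}<|x-x'|_\infty\le2^{1-l}$ and $k$ with $2^lx-k\in\mathcal D_0$.

Let $\zeta=\sum_\iota\xi_\iota\psi_\iota$ with independent, identically distributed coefficients. In the Hölder model they have a smooth density supported in $[-1,1]$. In the Gaussian model they are standard normal.

In both cases $\|\zeta\|_{(0)}<\infty$ almost surely. Only $s<1$ needs an argument. The mean squares of the coefficients of each level are almost surely bounded over the levels. Hence the part of level $l$ has $L_2$ norm $O(2^{-ls})$, and its gradient has $L_2$ norm $O(2^{l(1-s)})$. We sum these bounds as in Proposition 9.

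Let $\zeta^*$ be $\zeta$ conditioned on a fixed event $\{\|\zeta\|_{(0)}\le C\}$ of probability at least $1/2$. Let $a>0$ be a fixed constant, to be chosen in Section 6.3.

**Proposition 10.** *For all $h\in L_1$ and $N\ge0$, the law $P_h$ of $h+a\zeta^*$ satisfies $E_N(I,P_h)\ge c(N+1)^{-\alpha}$, with $c$ independent of $h$.*

*Proof.* The Fourier transform in $y$ maps $\Phi_f$ isometrically to $(2\pi)^{-1/2}(e^{i\omega f(x)}-1)/(i\omega)$. Restrict this function to $\mathcal D_0\times[\Omega,2\Omega]$ and multiply it by $i\omega/(2\Omega)$. Both operations are contractions. Put $u_f(x,\omega)=e^{i\omega f(x)}$. For each space $V$ of dimension at most $N$, adjoining the constants to its image gives a complex space $V'$ of dimension at most $N+1$ with
$$\operatorname{dist}^2(\Phi_f,V)\ge c\,\Omega^{-2}\operatorname{dist}^2(u_f,V'),\qquad\|u_f\|^2=3^{-d}\Omega .$$

First let $f=h+a\zeta$, without conditioning. The operator $\mathbb E\,u_f\otimes u_f$ has an integral kernel of modulus
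$$\prod_\iota\big|\chi\big(a\omega\psi_\iota(x)-a\omega'\psi_\iota(x')\big)\big|,$$
where $\chi$ is the characteristic function of the coefficients. Keep only the factor of $\psi$ and the factor from (11). The first has argument $a(\omega-\omega')$. The argument of the second has modulus at least $ac\,\Omega|x-x'|^{\bar s}-a|\omega-\omega'|$. Since $\chi$ decays faster than every power, the product is at most
$$C(1+|\omega-\omega'|)^{-2}\,(1+\Omega|x-x'|^{\bar s})^{-1-d/\bar s}.$$
By the Schur test, the operator has norm at most $C\Omega^{-d/\bar s}$. Conditioning at most doubles this norm. Thus
$$E_N(I,P_h)\ge c\,\Omega^{-2}\big(3^{-d}\Omega-C(N+1)\Omega^{-d/\bar s}\big).$$
Take $\Omega$ to be a large multiple of $(N+1)^\alpha$. $\square$

### 6.2 Many cubes

For each cube $Q=x_Q+2^{-J}\mathcal D$ of level $J$, take an independent copy $\zeta_Q$ of $\zeta$, extended by zero. Put
$$Z_J(x)=\delta\sum_Q\zeta_Q\big(2^J(x-x_Q)\big).$$
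Define $Z_J^*$ in the same way from copies of $\zeta^*$. By scaling, $\|Z_J^*\|_{(J)}\le C\delta$.

**Proposition 11.** *Let $P_J$ be the law of $Y+aZ_J^*$, where $Y$ is independent of $Z_J^*$. Suppose that $\|f-f_0\|_{(J)}\le C_1\delta$ for $P_J$-almost every $f$, and that $\rho=\|f_0\|_1\ge2C_1\delta$. There are constants $c,b_0$, independent of $J$, $Y$ and $f_0$, such that*
$$\lambda_n(T,P_J)\ge n^{-\beta}\Big(\frac{c\,\delta\,b^\beta}{\rho}\Big)^m\qquad\text{whenever}\quad b:=\frac{\log n}{m}\in[b_0,e^m].$$

*Proof.* Write $I_0=\sum_QI_Q$, where $I_Q$ is the contribution of the cube $Q$, and put
$$K=\prod_Q\frac m\delta I_Q .$$

*Comparison with $K$.* Almost surely $\|f-f_0\|_1\le\rho/2$. Therefore $v_f\le3\rho/2$ and $T(f,f_0)=1-\|f-f_0\|_1/v_f\ge1/2$. Apply (3) and (4) with $u=m/\rho$, and use $e^{uI_0}\succeq\prod_Q(uI_Q)$. We obtain
$$T\succeq w(f)w(g)(\delta/\rho)^mK,\qquad w(f)=T(f,f_0)e^{u\rho/2-uv_f}\ge\tfrac12e^{-m}.$$
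It remains to prove $\lambda_n(K,P_J)\ge c^mn^{-\beta}b^{\beta m}$. We do so by bounding the tail sums from both sides.

*Upper tail bound.* The multinomial theorem gives $\prod_QI_Q\preceq I_0^m/m!$, so $K\preceq e^m(I_0/\delta)^m$. By (5) and Proposition 8, the cost of $K$ is at most $(C/\varepsilon)^m$. Apply Proposition 6 and (7) with $\varepsilon=m/\log N$. When $(\log N)/m$ exceeds a constant, this gives
$$E_N(K,P_J)\le C^mN^{-\alpha}\Big(\frac{\log N}m\Big)^{\beta m}. \tag{12}$$

*Lower tail bound.* Condition on $Y$. The restrictions of $f$ to the cubes become independent, so the eigenvalues of $K$ are the products of those of its factors. Rescale $Q$ to $\mathcal D$ and divide the values of $f-f_0$ by $\delta$. Each factor then becomes the kernel $I$ under a law $P_h$. By Proposition 10, all tail sums of its eigenvalues dominate those of the sequence $(cj^{-\beta})_{j\ge1}$.

Domination of tail sums is preserved under products. To see this, associate with a summable nonnegative sequence the function $\mathcal M(\theta)=\sum_j\min(\lambda_j,\theta)$. We have
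$$\mathcal M(\theta)=\min_N(N\theta+E_N),\qquad E_N=\sup_{\theta>0}(\mathcal M(\theta)-N\theta).$$
Hence domination of all tail sums is equivalent to domination of $\mathcal M$. The product with a second sequence $(\mu_k)$ has the function $\sum_{\mu_k>0}\mu_k\mathcal M(\theta/\mu_k)$, which is monotone in $\mathcal M$.

The number of positive integer tuples with $j_1\cdots j_m\le t$ is at least the volume of the corresponding region in $[1,\infty)^m$. For $t\ge2$ this volume is
$$\int_1^t\frac{(\log u)^{m-1}}{(m-1)!}\,du\ \ge\ \frac t2\Big(\frac{\log(t/2)}m\Big)^{m-1}.$$
Take $t=4n(b/2)^{1-m}$. Then $\log(t/2)\ge\log n-m\log b\ge\frac12\log n$, so there are at least $2n$ tuples. The conditional tail sum after $n$ terms is thus at least $nc^mt^{-\beta}$. Concavity in the measure and the assumption $b\le e^m$ yield
$$E_n(K,P_J)\ge c^mn^{-\alpha}b^{\beta m}. \tag{13}$$

*Individual eigenvalues.* Put $N=n\lceil e^{C_2m}\rceil$. If $b_0\ge C_2+1$, then $\log N\le2\log n$. For a sufficiently large constant $C_2$, (12) and (13) therefore give $E_N\le E_n/2$. Hence
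$$\lambda_n(K,P_J)\ge\frac{E_n-E_N}{N}\ge c^mn^{-\beta}b^{\beta m}.\qquad\square$$

### 6.3 The lower bounds in Theorem 2

We show in both models that, for all large $J$,
$$P\ge e^{-Cm}P_J, \tag{14}$$
where $P_J$ satisfies the assumptions of Proposition 11 with fixed $f_0$ and $C_1$.

**Hölder class.** We have $\|Z_J^*\|_{C^s}\le C$ uniformly in $J$. For $s\ge1$ this follows by scaling. For $s<1$, the atoms of side $2^{-l}$ contribute at most $C2^{-ls}\min(1,2^l|x-x'|)$ to an increment, and these bounds sum to $C|x-x'|^s$.

Let $Y=f_0$ be the constant $(1+r)/2$. For small $a$, every $P_J$ is concentrated on $\mathcal F_{s,r}$. Then $P=\sum_{J\ge1}2^{-J}P_J$ satisfies (14).

**Gaussian field.** Consider a finite combination of the rescaled atoms that occur in $Z_J$. Let $g_l$ be its part with side $2^{-l}$, and let $t_l$ be the Euclidean norm of the coefficients of that part. The supports within one level have bounded overlap. Scaling and interpolation give $\|g_l\|_{H^u}\le C2^{l(u-\sigma)}t_l$ for $0\le u\le2\sigma$. For $l\le l'$ it follows that
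$$|\langle g_l,g_{l'}\rangle_{H^\sigma}|\le\|g_l\|_{H^{2\sigma}}\|g_{l'}\|_2\le C2^{-\sigma(l'-l)}t_lt_{l'}.$$
Thus $\|\sum g_l\|_{\mathbb H}^2\le C\sum t_l^2$, uniformly in $J$. By duality, for a small fixed $a$ the covariance of $aZ_J$ is at most half that of $X$. Therefore
$$X\overset{\text{law}}{=}Y+aZ_J, \tag{15}$$
where $Y$ is an independent Gaussian element with the mean of $X$ and $\frac12\operatorname{Cov}X\preceq\operatorname{Cov}Y\preceq\operatorname{Cov}X$.

One of the sets in Proposition 9 has probability at least $\frac12e^{-Bm}$. Anderson's inequality gives $\mathbb P(\|X-\mathbb EX\|_{(J)}\le C\delta)\ge\frac12e^{-Bm}$. A second application, conditionally on $Z_J$, gives the same bound for $Y$. For $f_0=\mathbb EX+h$ with $h\in\mathbb H$, the Cameron–Martin inequality now gives
$$\mathbb P(\|Y-f_0\|_{(J)}\le C\delta)\ge\tfrac12e^{-Bm-\|h\|_{\mathbb H}^2}. \tag{16}$$

Condition $Y$ on this event, and condition each $\zeta_Q$ as in the definition of $\zeta^*$. The latter conditions have joint probability at least $2^{-m}$. The resulting law has the form $P_J$, with $C_1$ independent of $h$. Fix $h$ so that $\|f_0\|_1\ge2r$. For large $J$ the law $P_J$ is concentrated on $\{\|f\|_1\ge r\}$, and (14) follows.

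**Choice of the level.** By (14) and Proposition 11, with $\delta=m^{-s/d}$,
$$\lambda_n(T,P)\ge n^{-\beta}\big(c\,m^{-s/d-\beta}(\log n)^\beta\big)^m .$$
Take the largest $J$ with $m\le c_1(\log n)^\gamma$. Since $\gamma(s/d+\beta)=\beta$, the expression in parentheses is at least $e$ if $c_1$ is small. For large $n$ we also have $b_0\le b\le e^m$. Thus $\lambda_n(T,P)\ge n^{-\beta}\exp(c(\log n)^\gamma)$. By (1), the lower bound on $e_N$ follows as well. Theorem 2 is proved. $\square$

## 7 Centered fields without conditioning

*Proof of Theorem 4.* For the lower bound take $f_0=h=2C_1\delta\,\psi/\|\psi\|_1$ in (16). The norms $\|h\|_{\mathbb H}$ are bounded in $J$, so (14) holds for the unconditioned law. Now $\rho=2C_1\delta$, and Proposition 11 gives
$$\lambda_n(T,P)\ge n^{-\beta}(cb^\beta)^m .$$
Take the largest $J$ with $m\le c_1\log n$, where $c_1$ is small. Then $b_0\le b\le e^m$ and $cb^\beta\ge e$ for large $n$. Hence $\lambda_n\ge n^{-\beta}e^m\ge n^{-\beta+\eta}$.

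For the upper bound we need a small ball estimate. In (15), condition on everything except the coefficients $\xi_Q$ of the $m$ copies of $\psi$. Anderson's inequality and the volume of the $\ell_1$ ball give
$$\mathbb P(\|X\|_1\le t)\le\mathbb P\Big(\frac{c\delta}m\sum_Q|\xi_Q|\le t\Big)\le(Ct/\delta)^m .$$
Choosing $\delta$ comparable to a large multiple of $t$, we get $\mathbb P(\|X\|_1\le t)\le C\exp(-ct^{-d/s})$.

Split $L_1\setminus\{0\}$ into $\mathcal E_0=\{\|f\|_1\ge1\}$ and the shells $\mathcal E_l=\{2^{-ls}\le\|f\|_1<2^{-(l-1)s}\}$, $l\ge1$. Restrict $q$ to $q\ge(1+1/\beta)/2$, so that $\varepsilon$ is bounded below. Then (8) holds for $r=2^{-ls}$ and $J=l+l_0$, with $l_0$ independent of $l$ and $q$. By (9), the sum in Proposition 6 is at most
$$C\sum_{l\ge0}\Big(\exp\big((C(1-q)-cq)2^{ld}\big)+\exp(-2^{ld})\Big).$$
This is finite when $q$ is close enough to $1$. Proposition 6 and (1) give $\lambda_n\le Cn^{-1/q}$. $\square$

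## 8 Universality and learning rates

*Proof of Theorem 3.* Let $\nu$ be a finite signed Borel measure on $L_1\setminus\{0\}$ that annihilates $\mathcal H$. Fix $f_0\ne0$ and put $w(f)=T(f,f_0)e^{-\|f\|_1}$. By (4) with $u=1$,
$$T(f,g)\succeq w(f)w(g)e^{\langle\Phi_f,\Phi_g\rangle}.$$
The power series of the exponential shows that $\mathcal H$ contains the real and imaginary parts of $w(f)e^{i\langle G,\Phi_f\rangle}$ for every $G\in L_2(\mathcal D\times\mathbb R)$. Thus the image of $w\nu$ under $\Phi$ has zero Fourier transform, and so it vanishes.

The map $\Phi$ is a homeomorphism onto its image, hence $w\nu=0$. Since $w>0$ near $f_0$, the measure $\nu$ vanishes there. By separability $\nu=0$. Taking $d\nu=F\,dP$, with $F$ orthogonal to $\mathcal H$ in $L_2(P)$, proves the density.

For the upper bound we use the dimension-free risk bound of Mourtada and Rosasco [16]. For a kernel with diagonal at most $1$, unit noise variance and $\theta\ge1/n$, the minimizer $\hat F$ of the mean squared training error plus $\theta\|\cdot\|_{\mathcal H}^2$ satisfies
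$$\mathbb E\|\hat F-F\|_{L_2(P)}^2\le4\theta\|F\|_{\mathcal H}^2+\frac2n\sum_j\frac{\lambda_j}{\lambda_j+\theta}.$$
The sum is at most $N+E_N/\theta$. Take $\theta=N/n$ and $N=\lceil n^{1/(\beta+1)}\exp(C_3(\log n)^\gamma)\rceil$. For large $C_3$, Section 5.3 gives $E_N\le N^2/n$. The risk is then at most $8N/n$.

For the lower bound take a measure $P\in\mathcal P$ satisfying (2), and put $N=\lfloor n^{1/(\beta+1)}\exp(c_3(\log n)^\gamma)\rfloor$. For small $c_3$ and large $n$ we have $\lambda_N\ge N/n$. Let $\varphi_j$ be the orthonormal eigenfunctions in $L_2(P)$, so that $\|\varphi_j\|_{\mathcal H}^2=1/\lambda_j$. All functions
$$n^{-1/2}\sum_{j\le N}\pm\varphi_j$$
lie in the unit ball of $\mathcal H$. Changing one sign changes the function by $4/n$ in squared $L_2(P)$ norm. The Kullback–Leibler divergence between the two laws of the sample is $2$. Assouad's lemma [17] gives $R_n\ge cN/n$. $\square$
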